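# CURVATURE AND SIZE OF UNIFORMLY EFFICIENT FRONTIERS IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luc, Soleimani-damaneh, and Zamani introduced uniform efficiency to differentiate the efficient frontier of a parametric problem at one point. We ask whether it also controls the frontier as a whole. We treat Pareto problems with $p$ objectives, compact value sets, and convex upper images, in which every efficient point is uniformly efficient. Such a frontier carries curvature measures, although it may branch and mix dimensions. If every efficient point is supported by normalized weights not smaller than $\epsilon$, then the total absolute curvature of the frontier, and the mean number of local minimizers of a random linear function on it, are $O(\epsilon^{2-p})$. The constant depends only on $p$, and the exponent is sharp. Under Lipschitz perturbations, the intrinsic volumes of the frontier are Lipschitz. For jointly convex problems they are locally differences of convex functions, and we compute their derivatives when the weighted-sum values are differentiable. The Lipschitz property fails if uniform efficiency is weakened to proper efficiency.

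**Key words.** uniform efficiency, marginal mapping, intrinsic volume, d.c. function, optimization over the efficient set

**AMS subject classifications.** 90C29, 90C31, 53C65

## 1. Introduction

Sensitivity analysis in vector optimization usually describes how the efficient frontier moves near one of its points. Tanino [19] estimated the contingent derivative of the marginal mapping of a convex problem. Luc, Soleimani-damaneh, and Zamani [14] introduced uniformly efficient points, near which trade-offs have a common bound, and obtained semi-differentiability there under regularity assumptions on the value mapping. The concept has since been used at second order [2]. These derivatives do not control the length, area, or curvature of the frontier. Indeed, the area can be unbounded near a parameter at which the marginal mapping is semi-differentiable at every efficient point (Example 12). The frontier of a convex problem is in general neither convex nor a manifold, so it is not even clear that its curvature can be defined.

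Earlier work on the global structure of frontiers concerns connectedness and contractibility [15, 13], or smooth problems that are generic or strongly convex [12, 9]. Optimization over the efficient set is known to have nonglobal local solutions [20], but we know of no bound on their number that is independent of the size of the problem. In geometry, stability estimates for curvature are available for convex bodies [10] and for curves and surfaces [4], and the Brunn–Minkowski theorem governs the sections of a convex body [18]. Pokorný and Rataj [16], building on Fu [6], defined curvature measures for a much larger class, the WDC sets.

We show that uniform efficiency places the frontiers of convex problems in this class, by means of an explicit function that depends well on the parameter. For compact frontiers consisting of uniformly efficient points, this leads to three results. Theorem 7 bounds the total curvature and the mean number of local minimizers by a sharp power of the trade-off bound. Theorem 9 shows that intrinsic volumes are Lipschitz under Lipschitz perturbations, and are differences of convex functions under jointly convex ones. Theorem 11 integrates the semi-derivative of [14] to a derivative formula when, in addition, the weighted-sum values are differentiable. The results also apply to a piece of the frontier around a single uniformly efficient point.

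Section 2 collects notation and known facts. Section 3 constructs the function just mentioned, and section 4 proves the analytic estimates. Sections 5 and 6 treat curvature and sensitivity. Section 7 gives a nonlinear class for which uniform efficiency is automatic.

## 2. Preliminaries

Let $p\ge2$. Inequalities between vectors are componentwise, $e_i$ are the coordinate vectors, and $e=\sum_i e_i$. We write $\mathbb S$ for the unit sphere of $\mathbb R^p$, $\kappa_j$ for the volume of the unit ball of $\mathbb R^j$, and $\mathcal H^k$ for Hausdorff measure. A function is *d.c.* if it is a difference of finite convex functions. For $0\le\epsilon<1/p$ put
$$\Delta_\epsilon:=\{\lambda\in\mathbb R^p:\langle\lambda,e\rangle=1,\ \lambda\ge\epsilon e\}.$$

Consider the problem of minimizing $f(u,x)\in\mathbb R^p$ subject to $x\in X(u)$, with parameter $u\in\mathbb R^q$. Its value set is $Y(u):=f(u,X(u))$, its upper image is $Y_+(u):=Y(u)+\mathbb R^p_+$, and its frontier is the set $V(u):=\operatorname{Min}Y(u)$ of Pareto efficient points. Our standing hypothesis is the following.

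**(H)** For $u$ in an open convex neighborhood $U$ of $\bar u$, the set $Y(u)$ is nonempty and compact and $Y_+(u)$ is convex. There is $\ell$ such that $Y_+(u)+\ell\|u-u'\|e\subseteq Y_+(u')$ for $u,u'\in U$.

The problem is *jointly convex* if the graph of $Y_+$ over $U$ is convex. The last part of (H) is then automatic after shrinking $U$, because the functions $u\mapsto\min_{y\in Y(u)}\langle\lambda,y\rangle$, $\lambda\in\Delta_0$, are convex and locally uniformly bounded.

Following [14], $\bar y\in V(\bar u)$ is *uniformly efficient* if there is a closed convex pointed cone $K$, with $\mathbb R^p_+\setminus\{0\}\subset\operatorname{int}K$, such that $y$ is $K$-efficient in $Y(u)$ for all $(u,y)\in\operatorname{gph}V$ near $(\bar u,\bar y)$. Under (H), separation gives an equivalent form: for some $\epsilon>0$, each such $y$ minimizes $\langle\lambda,\cdot\rangle$ over $Y(u)$ for some $\lambda\in\Delta_\epsilon$.

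A d.c. function $F:\mathbb R^p\to[0,\infty)$ with bounded level sets is a *$\delta$-aura* of $Z=F^{-1}(0)$ if its Clarke subgradients outside $Z$ all have norm at least $\delta>0$. A set with an aura is a compact WDC set in the sense of [16].

On $\mathbb R^p\times\mathbb S$, with coordinates $(y,n)$, let $\alpha:=\langle n,dy\rangle$. The Lipschitz–Killing forms $\varphi_j$ are defined by
$$\Omega_r:=\frac{\det(n,dy+r\,dn,\dots,dy+r\,dn)}{(p-1)!}=\sum_{j=0}^{p-1}(p-j)\kappa_{p-j}\,r^{p-1-j}\varphi_j .$$
The form $(dr+\alpha)\wedge\Omega_r$ is closed, being the pull-back of the volume form by $(y,n,r)\mapsto y+rn$. Comparing powers of $r$ gives the classical identity
$$d\varphi_j=c_j\,\alpha\wedge\varphi_{j-1},\qquad c_j:=\frac{(p-j+1)\kappa_{p-j+1}}{\kappa_{p-j}},\qquad 1\le j\le p-1.\tag{1}$$

Let $\theta$ be a smooth probability density with compact support in $(0,\delta)$. On $\mathbb R^p\times\mathbb R^p$, with coordinates $(y,\xi)$ and polar coordinates $\xi=rn$, set $\omega_j:=\theta(r)\,dr\wedge\varphi_j$. For a compactly supported smooth $p$-form $\omega$ on this space and a smooth function $F$, put
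$$I_\omega(F):=\int_{\mathbb R^p}\Gamma^*\omega,\qquad\Gamma(y):=(y,\nabla F(y)).\tag{2}$$

We use four known facts. In the first three, $Z$ has a $\delta$-aura $F$, and $0\le j\le p-1$.

**(R1)** The set $Z$ has a normal cycle, which is independent of $F$. Evaluating it at the forms $\psi\varphi_j$ defines a finite signed measure $\Lambda_j(Z)$ on $\mathbb R^p\times\mathbb S$. These curvature measures are locally determined by $Z$ and are the usual support measures when $Z$ is convex [16, 7]. Their total masses $\nu_j(Z)$ are the *intrinsic volumes* of $Z$.

**(R2)** If $F^\eta$ are the mollifications of $F$, and $\psi$ is smooth with compact support on $\mathbb R^p\times\mathbb S$, then
$$\int\psi\,d\Lambda_j(Z)=\lim_{\eta\downarrow0}I_{\psi\omega_j}(F^\eta).$$
This restates the construction in [6, 16, 7]. The graphs of $\nabla F^\eta$ converge to the differential cycle of $F$, whose slices by $\|\xi\|=r\in(0,\delta)$ project radially onto the normal cycle.

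**(R3)** For almost every affine subspace $L$ of codimension $j$, the set $Z\cap L$ is WDC and hence has finitely many components. Moreover, $\nu_j(Z)=\int\chi(Z\cap L)\,dL$, where $\chi$ is the Euler characteristic and $dL$ is normalized as in the classical Crofton formula [16, 7]. If $Z$ has topological dimension $k$, it is the union of a $k$-dimensional d.c. manifold and a set covered by finitely many d.c. surfaces of dimension $k-1$ [17].

**(R4)** The efficient set of a compact convex set is connected [15].

By (R3), the topological and Hausdorff dimensions of $Z$ agree. We denote them by $\dim Z$.

**Lemma 1.** *If $Z$ has an aura and $\dim Z\le k\le p-1$, then $\nu_k(Z)=\mathcal H^k(Z)$.*

*Proof.* By (R3), $Z$ is countably $k$-rectifiable. Thus $Z\cap L$ is countable for almost every $L$ of codimension $k$, and $\mathcal H^k(Z)=\int\#(Z\cap L)\,dL$ by [5, 3.2.26]. A countable set with finitely many components is finite, and its Euler characteristic is its cardinality. ∎

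## 3. Uniformly efficient frontiers

**Definition 2.** *Let $0<\epsilon<1/p$. A nonempty compact convex set $A\subset\mathbb R^p$ is $\epsilon$-uniform if each point of $\operatorname{Min}A$ minimizes $\langle\lambda,\cdot\rangle$ over $A$ for some $\lambda\in\Delta_\epsilon$.*

To treat local and global statements together, we fix a reference point $a\in Y(\bar u)+\operatorname{int}\mathbb R^p_+$ and set
$$A(u):=Y_+(u)\cap(a-\mathbb R^p_+),\qquad V_a(u):=V(u)\cap(a-\mathbb R^p_+)=\operatorname{Min}A(u).$$
The hypothesis on efficiency is then as follows.

**(U)** Every point of $V_a(\bar u)$ is uniformly efficient.

For large $a$ we have $V_a=V$ near $\bar u$. If only one point $\bar y$ is known to be uniformly efficient, then (U) holds for $a=\bar y+re$ with $r>0$ small. Indeed, $A(\bar u)$ shrinks to $\{\bar y\}$ as $r\downarrow0$, and uniform efficiency is an open property in $\operatorname{gph}V$.

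Condition (U) is pointwise, and frontiers need not be closed. Nevertheless, it yields one constant for all nearby frontiers.

**Lemma 3.** *Assume* (H) *and* (U). *Then $A(\cdot)$ is Lipschitz in the Hausdorff distance near $\bar u$, and there is $\epsilon>0$ such that $A(u)$ is $\epsilon$-uniform for all $u$ near $\bar u$.*

*Proof.* Near $\bar u$ the sets $A(u)$ are uniformly bounded and contain $a-\rho e$ for some $\rho>0$. Let $y\in A(u)$ and $s=\ell\|u-u'\|$. The point $(\rho y+sa)/(\rho+s)$ is a convex combination of $y+se$ and $a-\rho e$, and it lies below $a$. Hence it belongs to $A(u')$. This proves the first assertion.

Let $Z:=\limsup_{u\to\bar u}V_a(u)$, a compact set between $V_a(\bar u)$ and $A(\bar u)$. It suffices to show that $Z=V_a(\bar u)$, for then finitely many of the neighborhoods provided by (U) cover the graph of $V_a$ near $\bar u$.

A point of $Z$ close to a uniformly efficient point minimizes a strictly positive weight over $A(\bar u)$, by passage to the limit, and so is efficient. Therefore $Z\setminus V_a(\bar u)$ is compact. Suppose it is nonempty, and let $z$ minimize $\langle e,\cdot\rangle$ over it. Write $z=\lim z_k$ with $z_k\in V_a(u_k)$ and $u_k\to\bar u$. Choose $y\in V_a(\bar u)$ with $y\le z$. Approximating $y$ by points of $A(u_k)$ and taking efficient points below them, we obtain $y_k\in V_a(u_k)$ with $y_k\to y$.

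By (R4), the set $V_a(u_k)\cap(\max\{y_k,z_k\}-\mathbb R^p_+)$ is connected. For $0<r<\|z-y\|$ and large $k$, it therefore contains a point at distance $r$ from $z$. In the limit we get $w\in Z$ with $w\le z$ and $\|w-z\|=r$. By the choice of $z$, the point $w$ is efficient.

Let $J\ne\emptyset$ be the set of indices $i$ for which some point of $A(\bar u)$ below $z$ has $i$th coordinate smaller than $z_i$. Averaging gives $z'\in A(\bar u)$ with $z'\le z$ and $z'_i<z_i$ for all $i\in J$. Outside $J$, the coordinates of $z'$, $w$, and $z$ agree. If $r<\min_{i\in J}(z_i-z'_i)$, then $z'$ dominates $w$, a contradiction. ∎

For a nonempty compact convex set $A$, define
$$h(\lambda):=\min_{y\in A}\langle\lambda,y\rangle,\qquad g_s(y):=\max_{\lambda\in\Delta_s}\{h(\lambda)-\langle\lambda,y\rangle\},$$
$$G:=g_0+\epsilon|g_0|,\qquad H:=g_\epsilon,\qquad F:=G-H.\tag{3}$$
Both $G$ and $H$ are convex and 2-Lipschitz. The functions $g_s$ are scalarizations of the type studied in [8], and d.c. descriptions of efficient sets have been used for algorithms [1]. The particular feature of (3) is that its subgradients stay away from zero off the frontier.

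**Theorem 4.** *Let $A$ be $\epsilon$-uniform, $E:=\operatorname{Min}A$, and $\delta:=\epsilon/\sqrt p$. Then the following statements hold:*

(i) *$F\ge0$ and $F^{-1}(0)=E$;*

(ii) *$\|\xi\|\ge\delta$ whenever $y\notin E$ and $\xi\in\partial G(y)-\partial H(y)$;*

(iii) *$F\ge\delta\operatorname{dist}(\cdot,E)$.*

*In particular, $F$ is a $\delta$-aura of $E$. Thus $E$ has curvature measures, an integer Hausdorff dimension $k$, and $0<\mathcal H^k(E)<\infty$.*

*Proof.* We have $g_0\ge g_\epsilon$, $g_s(y+te)=g_s(y)-t$, and $A+\mathbb R^p_+=\{g_0\le0\}$. Hence $F\ge0$, with equality exactly when $g_0(y)=g_\epsilon(y)=0$. This says that $y\in A+\mathbb R^p_+$ and $\langle\lambda,y\rangle=h(\lambda)$ for some $\lambda\in\Delta_\epsilon$. By hypothesis, this is equivalent to $y\in E$.

In (ii) we can write $\xi=\mu-(1+\epsilon\sigma)\lambda$. Here $\lambda$ and $\mu$ attain the maxima defining $g_0(y)$ and $g_\epsilon(y)$, and $\sigma$ is a subgradient of $|\cdot|$ at $g_0(y)$.

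If $g_0(y)\ne0$, then $|\langle e,\xi\rangle|=\epsilon$, so $\|\xi\|\ge\delta$. If $g_0(y)=0$, then $y$ minimizes $\langle\lambda,\cdot\rangle$ over $A+\mathbb R^p_+$. As $y$ is not efficient, $\lambda_i=0$ for some $i$, and then $\xi_i=\mu_i\ge\epsilon$. This proves (ii).

The Clarke subdifferential of $F$ is contained in $\partial G-\partial H$. For $0<\delta'<\delta$, a minimizer $z$ of $F+\delta'\|\cdot-y\|$ therefore lies in $E$, and it satisfies $\delta'\|z-y\|\le F(y)$. This gives (iii). The last assertions follow from (R1), (R3), and Lemma 1. ∎

## 4. Integrals over gradient graphs

We now study how $I_\omega(F)$ depends on $F$. For a matrix $M$, let $M_{I,J}$ be the submatrix with rows $I$ and columns $J$.

**Lemma 5.** *Let $P,Q$ be positive semidefinite matrices and $S=P+Q$. If $|I|=|J|$, then*
$$|\det(P-Q)_{I,J}|\le(\det S_{I,I}\,\det S_{J,J})^{1/2}.$$

*Proof.* By continuity we may assume that $S$ is invertible. Then $P-Q=S^{1/2}TS^{1/2}$ with $\|T\|\le1$. Let $b_I$ be the exterior product of the vectors $S^{1/2}e_i$, $i\in I$, so that $\|b_I\|^2=\det S_{I,I}$. The minor in question equals $\langle b_I,(\bigwedge^{|I|}T)b_J\rangle$, and $\bigwedge^{|I|}T$ is a contraction. ∎

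Let $\mathcal D$ be the class of differences of two convex 2-Lipschitz functions on $\mathbb R^p$. Part (i) of the next result combines the first variation formula for Lagrangian graphs (see [11]) with bounds on Hessian minors like those in [16]. Part (ii) controls the second variation by an average of scalar marginal functions.

**Proposition 6.** *Let $\omega$ be a smooth $p$-form with compact support in $\{\|y\|\le R\}$. There is a constant $C$, depending only on $\omega$ and $R$, with the following properties.*

(i) *For $F\in\mathcal D$ the limit $I_\omega(F):=\lim_{\eta\downarrow0}I_\omega(F^\eta)$ exists. It is given by* (2) *if $\nabla F$ is Lipschitz, and*
$$|I_\omega(F)-I_\omega(F')|\le C\max_{\|y\|\le R}|F(y)-F'(y)|\qquad\text{for }F,F'\in\mathcal D.$$

(ii) *Let $G,H$ be convex on $U\times\mathbb R^p$ and 2-Lipschitz in $y$. Put*
$$\Phi(u):=I_\omega(G(u,\cdot)-H(u,\cdot)),$$
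$$\Psi(u):=\int_{\|\zeta\|\le R+4}\min_y\{G(u,y)+H(u,y)+\tfrac12\|y\|^2-\langle\zeta,y\rangle\}\,d\zeta .$$
*Then $C\Psi+\Phi$ and $C\Psi-\Phi$ are convex. In particular, $\Phi$ is d.c.*

*Proof.* Let $\varsigma:=\sum_i d\xi_i\wedge dy_i$. Exterior multiplication by $\varsigma$ is an isomorphism from $(p-1)$-forms to $(p+1)$-forms on $\mathbb R^{2p}$. Hence $d\omega=\varsigma\wedge\tau$, where $\tau$ is smooth and supported in the support of $\omega$.

Let $F=G-H$ depend on a real variable $t$, with $G,H$ smooth in $(t,y)$, and convex and 2-Lipschitz in $y$. Write
$$\dot F=\partial_tF,\qquad\Gamma(t,y)=\Gamma_t(y)=(y,\nabla_yF),\qquad\Phi(t)=I_\omega(F(t,\cdot)).$$
We have $\Gamma^*\varsigma=d(dF-\dot F\,dt)=dt\wedge d\dot F$.

By Stokes' theorem, the derivative in $t$ of the integral of a $p$-form $\beta$ over $\{t\}\times\mathbb R^p$ is the integral of the contraction $\iota_{\partial_t}d\beta$. Applying this twice gives
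$$\Phi'(t)=\int d_y\dot F\wedge\Gamma_t^*\tau=-\int\dot F\,\Gamma_t^*d\tau,\qquad\Phi''(t)=-\int\iota_{\partial_t}(d\dot F\wedge\Gamma^*d\tau).\tag{4}$$
Set $S:=G+H+\frac12\|y\|^2$. The map $\nabla_yS(t,\cdot)$ is a diffeomorphism that sends the ball of radius $R$ into the ball of radius $R+4$.

*Proof of* (i). The form $d\tau$ is a combination, with bounded coefficients, of the forms $d\xi_I\wedge dy_J$ with $|I|+|J|=p$. Each of these pulls back under $\Gamma_t$ to a minor of $\nabla^2_yF$, up to sign. By Lemma 5, this minor is bounded by the sum of all principal minors of $\nabla_y^2(G+H)$, the empty one included. That sum is $\det\nabla^2_yS$, and
$$\int_{\|y\|\le R}\det\nabla^2_yS\,dy\le\kappa_p(R+4)^p.\tag{5}$$
Thus $|\Phi'(t)|\le C\max_{\|y\|\le R}|\dot F|$.

Applied to the segment joining two mollified members of $\mathcal D$, this proves both the existence of the limit and the inequality. When $\nabla F$ is Lipschitz, formula (2) follows by dominated convergence.

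*Proof of* (ii). First let $G,H$ be smooth, and restrict them to a line in $U$ with parameter $t$. Give the variable $t$ the index $0$. Then
$$d\dot F\wedge\Gamma^*(d\xi_I\wedge dy_J)=\pm\det(\nabla^2_{t,y}F)_{\{0\}\cup I,\,\{0\}\cup J^c}\;dt\wedge dy .$$
The index $0$ occurs among both the rows and the columns. By Lemma 5, this minor is bounded by the sum of those principal minors of $\nabla^2_{t,y}(G+H)$ that contain the index $0$. That sum is $\det\nabla^2_{t,y}S$.

The function $m(t,\zeta):=\min_y\{S(t,y)-\langle\zeta,y\rangle\}$ is smooth and convex in $t$. At $\zeta=\nabla_yS(t,y)$ it satisfies
$$\partial_t^2m=S_{tt}-S_{ty}S_{yy}^{-1}S_{yt}=\frac{\det\nabla^2_{t,y}S}{\det\nabla^2_yS}.$$
From (4) and the substitution $\zeta=\nabla_yS$ we obtain
$$|\Phi''(t)|\le C\int_{\|y\|\le R}\det\nabla^2_{t,y}S\,dy\le C\int_{\|\zeta\|\le R+4}\partial_t^2m\,d\zeta=C\Psi''(t).$$
The constant does not depend on the line, so $C\Psi\pm\Phi$ are convex.

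In general, mollify $G$ and $H$ in $(u,y)$. The corresponding functions $\Phi$ converge by (i). The functions $\Psi$ converge because all the minimizers lie in $\{\|y\|\le R+8\}$. Convexity passes to the limit. ∎

## 5. Total curvature of the frontier

For a compact set $E$, let $N_E(\xi)$ be the number of local minimizers of $\langle\xi,\cdot\rangle$ on $E$, and let $\overline N(E)$ be its mean over $\xi\in\mathbb S$. If $E$ has an aura, we call the total variation $\|\Lambda_0(E)\|$ its *total absolute curvature*. The link between curvature and critical points of linear functions goes back to Chern and Lashof [3].

**Theorem 7.** *If $A\subset\mathbb R^p$ is $\epsilon$-uniform and $E=\operatorname{Min}A$, then*
$$\max\{\|\Lambda_0(E)\|,\ \overline N(E)\}\le M:=1+\frac{p^2}{2}\left(\frac{3\sqrt p}{\epsilon}\right)^{p-2}.$$
*In particular, almost every linear function has only finitely many local minimizers on $E$.*

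*Proof.* Let $F$ and $\delta$ be as in Theorem 4. We use a smoothing that preserves the coincidence of $g_0$ and $g_\epsilon$ at interior weights. For an integer $k\ge1$ put
$$\tilde g_s(y):=\max_{\lambda\in\Delta_s}\Big\{h(\lambda)-\langle\lambda,y\rangle-\frac{\|\lambda\|^2}{2k}\Big\},\qquad b(t):=\sqrt{t^2+k^{-2}},$$
$$G_k:=\tilde g_0+\epsilon\,b(\tilde g_0),\qquad H_k:=\tilde g_\epsilon,\qquad F_k:=G_k-H_k.$$
By strong concavity, the maximizers $\lambda(y)=-\nabla\tilde g_0(y)$ and $\mu(y)=-\nabla\tilde g_\epsilon(y)$ are unique and Lipschitz in $y$. The functions $G_k,H_k$ are convex and 2-Lipschitz, their gradients are Lipschitz, and $F_k\to F$ uniformly.

*Claim 1.* $\displaystyle\int_{\{\|\nabla F_k\|<\delta\}}|\det\nabla^2F_k|\,dy\le M\kappa_p\delta^p$.

Let $O$ be the open set on which $\mu(y)$ lies in the relative interior of $\Delta_\epsilon$. On $O$, concavity gives $\lambda=\mu$ and $\tilde g_0=\tilde g_\epsilon$. Hence $\nabla F_k=-\epsilon\,b'(\tilde g_0)\lambda$ there.

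For $\xi\ne0$, the equation $\nabla F_k(y)=\xi$ with $y\in O$ thus determines both $\tilde g_0(y)$ and $\lambda(y)$. Its solution set is convex, because a convex function is affine on the convex set where its gradient has a given value. By the area formula, the solution set is countable for almost every $\xi$, and it then has at most one point. Again by the area formula, $O$ contributes at most $\kappa_p\delta^p$ to the integral.

Let $O':=\{\|\nabla F_k\|<\delta\}\setminus O$. By Lemma 5, $|\det\nabla^2F_k|\le\det\nabla^2(G_k+H_k)$ almost everywhere. The gradient of $G_k+H_k$ has convex fibers, so $O'$ contributes at most the volume of its image under
$$\nabla(G_k+H_k)=\nabla F_k-2\mu.$$
On $O'$, the weight $\mu$ lies in one of the $p$ facets of $\Delta_\epsilon$. Each facet has dimension $p-2$ and lies in the unit ball. The image is therefore covered by $p$ products of a $(p-2)$-ball of radius $3$ with a disc of radius $\delta$. Their total volume is
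$$p\,\kappa_{p-2}3^{p-2}\pi\delta^2=\tfrac12p^2(3/\delta)^{p-2}\kappa_p\delta^p,$$
which proves the claim.

*Claim 2.* $\|\Lambda_0(E)\|\le M$.

We have $\omega_0=\rho(\xi)\,d\xi$, where $\rho$ may be any smooth radial probability density supported in $\{0<\|\xi\|<\delta\}$. By (R2) and Proposition 6(i),
$$\int\psi\,d\Lambda_0(E)=\lim_{k\to\infty}\int\psi\Big(y,\frac{\nabla F_k}{\|\nabla F_k\|}\Big)\rho(\nabla F_k)\det\nabla^2F_k\,dy .$$
Apply Claim 1, and let $\max\rho$ tend to $1/(\kappa_p\delta^p)$.

*Claim 3.* $\overline N(E)\le M$.

Support functions are differentiable almost everywhere. Hence, for almost every $\xi$, the function $\langle\xi,\cdot\rangle$ has a unique minimizer on $E\cap B$ for every rational closed ball $B$ meeting $E$. For such $\xi$ all local minimizers are strict. Their number is the supremum of the number of disjoint rational balls in which the minimum is attained only in the interior, so $N_E$ is measurable.

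Take such a $\xi$ with $\|\xi\|<\delta$. If $z$ is a point of $E$ nearest to $y$, then Theorem 4(iii) gives
$$F(y)+\langle\xi,y\rangle\ge\langle\xi,z\rangle+(\delta-\|\xi\|)\|y-z\|.$$
Every local minimizer on $E$ is therefore a strict local minimizer of $F+\langle\xi,\cdot\rangle$ on $\mathbb R^p$. By uniform convergence, it is a limit of critical points of $F_k+\langle\xi,\cdot\rangle$. Consequently,
$$N_E(\xi)\le\liminf_{k\to\infty}\#\{y:\nabla F_k(y)=-\xi\}.$$
Integrate over $\|\xi\|<\delta$, and use Fatou's lemma, the area formula, and Claim 1. Since $N_E$ is constant along rays, the claim follows. ∎

The bound involves neither the number of variables nor the number of constraints. Its order in $\epsilon$ is attained by linear problems.

**Example 8.** For an integer $k\ge p$, consider the polyhedron
$$P_k:=\{y:\langle c,y\rangle+\|c\|^2\ge0\ \text{ for all }c\in\mathbb Z^p_+\text{ with }\langle c,e\rangle=k\}.$$
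Its recession cone is $\mathbb R^p_+$, so it has the same frontier $E_k$ as the convex hull $A_k$ of its vertices. At an efficient point, for each $i$, some constraint with $c_i\ge1$ is active. Adding these $p$ constraints shows that $A_k$ is $1/(pk)$-uniform.

There are $\binom{k-2}{p-2}$ integer vectors $m$ with $m_p=0$, $m_i\ge1$ for $i<p$, and $\langle m,e\rangle=k-1$. For each of them put
$$y^m:=-2m+\frac{\|m\|^2-1}{k}\,e .$$
Then $\langle c,y^m\rangle+\|c\|^2=\|c-m\|^2-1$. Thus $y^m\in P_k$, and the active constraints are exactly $c=m+e_i$, $i=1,\dots,p$.

Only the constraint $m+e_p$ involves $y_p$, and all its entries are positive. Near $y^m$, the frontier therefore coincides with the convex set
$$y^m+\{v:\langle m+e_p,v\rangle=0,\ v_i\ge v_p\text{ for }i<p\}.$$
Hence $y^m$ is a local minimizer for every $\xi\in\mathbb R(m+e_p)+\operatorname{pos}\{e_i-e_p:i<p\}$. This cone contains
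$$\{\xi:\xi_i\ge|\langle e,\xi\rangle|\text{ for }i<p\},$$
as one sees by subtracting $\langle e,\xi\rangle(m+e_p)/k$ from $\xi$. The latter cone has a normalized solid angle $\gamma_p>0$ that depends only on $p$.

By (R1), we also have $\Lambda_0(E_k)(\{y^m\}\times\mathbb S)\ge\gamma_p$. It follows that
$$\min\{\|\Lambda_0(E_k)\|,\ \overline N(E_k)\}\ge\gamma_p\binom{k-2}{p-2}.$$
Taking $k=\lfloor1/(p\epsilon)\rfloor$ shows that, for fixed $p$, the worst case of each quantity in Theorem 7 has exact order $\epsilon^{2-p}$ as $\epsilon\downarrow0$.

## 6. Semi-differentiability of the size of the frontier

From now on, $h(u,\lambda)$, $G(u,y)$, $H(u,y)$, and $F(u,y)$ denote the functions of section 3 for $A=A(u)$, with $\epsilon$ given by Lemma 3.

**Theorem 9.** *Assume* (H) *and* (U). *Let $0\le j\le p-1$, and let $\psi$ be smooth on $\mathbb R^p\times\mathbb S$. Then*
$$\Phi(u):=\int\psi\,d\Lambda_j(V_a(u))$$
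*is defined on a neighborhood of $\bar u$, on which the following statements hold:*

(i) *$\Phi$ is Lipschitz;*

(ii) *if the problem is jointly convex, then $\Phi$ is d.c., and hence semi-differentiable everywhere and twice differentiable almost everywhere.*

*In particular, these statements hold for the intrinsic volumes $\nu_j(V_a(u))$.*

*Proof.* By Lemma 3 and Theorem 4, $F(u,\cdot)$ is a $\delta$-aura of $V_a(u)$ for all $u$ near $\bar u$, with the same $\delta$. The frontiers are uniformly bounded, so we may assume that $\psi$ has compact support. By (R2),
$$\Phi(u)=I_{\psi\omega_j}(F(u,\cdot)),$$
and the form $\psi\omega_j$ does not depend on $u$.

Moreover, $|F(u,y)-F(u',y)|$ is at most three times the Hausdorff distance between $A(u)$ and $A(u')$. Lemma 3 and Proposition 6(i) now give (i).

In the jointly convex case, each $h(\cdot,\lambda)$ is convex, so $G$ and $H$ are convex in $(u,y)$. Proposition 6(ii) and Alexandrov's theorem give (ii). ∎

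**Corollary 10.** *Assume* (H) *and* (U), *and let $k:=\limsup_{u\to\bar u}\dim V_a(u)$. Then $\dim V_a(u)\ge\dim V_a(\bar u)$ for $u$ near $\bar u$. The function $u\mapsto\mathcal H^k(V_a(u))$ is finite and Lipschitz near $\bar u$, and it is d.c. there if the problem is jointly convex.*

*Proof.* Let $j=\dim V_a(\bar u)$. By Theorem 4 and Lemma 1, $\nu_j(V_a(\bar u))>0$. By Theorem 9 the same holds for nearby $u$, and Lemma 1 then excludes $\dim V_a(u)<j$. Finally, $\mathcal H^k(V_a(u))=\nu_k(V_a(u))$ near $\bar u$. ∎

*Remark 1.* The d.c. conclusion cannot be improved. Given finite convex functions $b\le c$, let $Y(u)$ be the segment joining $(b(u),c(u)-b(u))$ and $(c(u),0)$. Then
$$Y_+(u)=\{y:y_1\ge b(u),\ y_2\ge0,\ y_1+y_2\ge c(u)\}.$$
The problem is jointly convex, all its efficient points are uniformly efficient, and the frontier has length $\sqrt2\,(c-b)$. Thus every nonnegative d.c. function occurs as a length.

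We next compute the derivative when the weighted-sum values $h(\cdot,\lambda)$ are differentiable at $\bar u$. For $y\in V_a(\bar u)$ let
$$W(y):=\{\lambda\ge0:\langle\lambda,y\rangle=h(\bar u,\lambda)\}.$$
For $\lambda,\mu\in W(y)$, the nonnegative function $h(\cdot,\lambda+\mu)-h(\cdot,\lambda)-h(\cdot,\mu)$ vanishes at $\bar u$. Hence $\nabla_uh(\bar u,\cdot)$ is additive on $W(y)$, and it is also positively homogeneous. Given $d\in\mathbb R^q$, there is therefore a vector $v(y,d)$ with
$$\langle\lambda,v(y,d)\rangle=\langle\nabla_uh(\bar u,\lambda),d\rangle\qquad\text{for all }\lambda\in W(y).\tag{6}$$
For $n\in\operatorname{span}W(y)$, the number $\langle n,v(y,d)\rangle$ is uniquely determined and linear in $d$.

**Theorem 11.** *Assume* (H) *and* (U). *Suppose that the problem is jointly convex and that $h(\cdot,\lambda)$ is differentiable at $\bar u$ for every $\lambda\in\Delta_0$. Then, for $1\le j\le p-1$, the function $\Phi(u):=\nu_j(V_a(u))$ is differentiable at $\bar u$, and*
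$$\langle\nabla\Phi(\bar u),d\rangle=c_j\int\langle n,v(y,d)\rangle\,d\Lambda_{j-1}(V_a(\bar u))(y,n).\tag{7}$$
*The measure in* (7) *is supported on pairs $(y,n)$ with $n\in\operatorname{span}W(y)$.*

*Proof.* Fix $d$. In this proof, subdifferentials and mollifications are taken in $(u,y)$.

*Claim 1. If $y\in V_a(\bar u)$ and $(z,\xi)\in\partial G(\bar u,y)-\partial H(\bar u,y)$, then $\xi\in\operatorname{span}W(y)$ and $\langle z,d\rangle=-\langle\xi,v(y,d)\rangle$.*

Let $(z',-\lambda)$ be a subgradient of $G$ or of $H$ at $(\bar u,y)$. Then $\lambda\in W(y)$. Both functions vanish at $(\bar u,y)$ and are nonpositive on the graph of $A$. The subgradient inequality therefore gives
$$h(u,\lambda)\ge h(\bar u,\lambda)+\langle z',u-\bar u\rangle.$$
Thus $z'=\nabla_uh(\bar u,\lambda)$, and the claim follows from (6).

The triples $(y,\xi/\|\xi\|,-\langle z,d\rangle/\|\xi\|)$ arising in Claim 1 with $\|\xi\|\in\operatorname{supp}\theta$ form a compact set. This set is the graph of $w(y,n):=\langle n,v(y,d)\rangle$ over a compact set $\Sigma\subset\mathbb R^p\times\mathbb S$. Hence $w$ is continuous on $\Sigma$.

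*Claim 2. Let $(u_k,y_k)\to(u,y)$, $\eta_k\downarrow0$, and $\nabla F^{\eta_k}(u_k,y_k)\to(z,\xi)$, where $u$ is near $\bar u$ and $\|\xi\|<\delta$. Then $(z,\xi)\in\partial G(u,y)-\partial H(u,y)$ and $y\in V_a(u)$.*

Limits of gradients of $G^{\eta_k}$ and $H^{\eta_k}$ are subgradients of $G$ and $H$. The second assertion then follows from Theorem 4(ii).

By Claim 2, (R2), and Proposition 6(i), the measure $\Lambda_{j-1}(V_a(\bar u))$ is supported on $\Sigma$.

Let $\vartheta(y)$ be a smooth cutoff equal to $1$ on a neighborhood of all the sets $A(u)$ with $u$ near $\bar u$. By (1),
$$d(\vartheta\omega_j)=d\vartheta\wedge\omega_j+\langle\xi,dy\rangle\wedge\beta,\qquad\beta:=c_j\vartheta\|\xi\|^{-1}\omega_{j-1}.$$
Restrict $F^\eta$ to $u=\bar u+sd$, $0\le s\le t$. Let $\Gamma(s,y):=(y,\nabla_yF^\eta)$ and $\Phi^\eta(s):=I_{\vartheta\omega_j}(F^\eta(s,\cdot))$. By Claim 2, $\Gamma^*(d\vartheta\wedge\omega_j)=0$ for small $\eta$. Since $\Gamma^*\langle\xi,dy\rangle=dF^\eta-\dot F^\eta ds$, Stokes' theorem gives
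$$\Phi^\eta(t)-\Phi^\eta(0)=\int_{[0,t]\times\mathbb R^p}dF^\eta\wedge\Gamma^*\beta-\int_0^t\!\!\int_{\mathbb R^p}\dot F^\eta\,\Gamma_s^*\beta\;ds.\tag{8}$$

*Claim 3. The first integral in* (8) *tends to $0$ as $\eta\downarrow0$.*

Integration by parts turns it into integrals of $F^\eta$ against $\Gamma_0^*\beta$, $\Gamma_t^*\beta$, and $\Gamma^*d\beta$. By Claim 2, $F^\eta\to0$ uniformly on the supports of these forms. The first two forms have bounded $L^1$ norms by (5).

The third is a bounded combination of minors of $\nabla^2_{s,y}F^\eta$. By Lemma 5, these minors are dominated by the Jacobian of
$$(s,y)\mapsto(s,y)+\nabla_{s,y}(G^\eta+H^\eta).$$
This map is injective, and it is bounded on $[0,t]\times\operatorname{supp}\vartheta$ uniformly in $\eta$. The third $L^1$ norm is therefore bounded too, and the claim follows.

Let $\gamma>0$, and choose a smooth $\psi$ with $|\psi-w|\le\gamma$ on $\Sigma$. By Claims 1 and 2, for all small $s$ and $\eta$,
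$$\left|\frac{\dot F^\eta}{\|\nabla_yF^\eta\|}+\psi\Big(y,\frac{\nabla_yF^\eta}{\|\nabla_yF^\eta\|}\Big)\right|\le2\gamma\qquad\text{wherever }\Gamma(s,y)\in\operatorname{supp}\beta .$$
Insert this in (8), use (5), and let $\eta\downarrow0$. For small $t$ we obtain
$$\left|\Phi(\bar u+td)-\Phi(\bar u)-c_j\int_0^t\!\!\int\psi\,d\Lambda_{j-1}(V_a(\bar u+sd))\,ds\right|\le C\gamma t,$$
where $C$ is independent of $\gamma$ and $t$.

The inner integral is continuous in $s$ by Theorem 9. Dividing by $t$ and letting first $t\downarrow0$ and then $\gamma\downarrow0$, we find that the directional derivative of $\Phi$ is the right-hand side of (7). This expression is linear in $d$ and $\Phi$ is Lipschitz, so $\Phi$ is differentiable at $\bar u$. ∎

*Remark 2.* The argument of Claim 1 shows that the normals to the graph of $A(\cdot)+\mathbb R^p_+$ at $(\bar u,y)$ are the vectors $(\nabla_uh(\bar u,\lambda),-\lambda)$ with $\lambda\in W(y)$. Applying [14, Theorem 10] to this mapping gives
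$$D_{low}V_a(\bar u,y)(d)=v(y,d)+D_{low}V_a(\bar u,y)(0),$$
where $D_{low}$ denotes the semi-derivative. Thus (7) integrates the normal component of the velocity found in [14] against the curvature of the frontier.

The next example shows that uniform efficiency is needed in Corollary 10. It cannot be replaced by proper efficiency, even when the marginal mapping is semi-differentiable at every point of $V(\bar u)$.

**Example 12.** For $k\ge3$ choose smooth functions $b_k$ with a common Lipschitz constant, supported in $\{|u-1/k|<1/(4k^2)\}$, such that $0\le b_k\le b_k(1/k)=k^{-2}$. Their supports are disjoint, and $b_k(u)\le2u^2$. For $|u|<1/2$ put
$$r:=t-s^2-u^2,\qquad X(u):=\{(s,t):|s|\le\tfrac14,\ r\ge0,\ t\le1\},$$
$$a_k(u,s):=b_k(u)(2+\sin k^5s).$$
Choose $M_k\ge1+4\max|\partial_sa_k|$ so large that $a_k-M_kr$ and $b_k-M_kr$ are convex in $(u,s,t)$. Define
$$f:=\Big(t+s,\ \ t-s,\ \ -r+\sum_k(a_k-M_kr)_+,\ \ \sum_k(b_k-M_kr)_+\Big).$$
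On the graph of $X$, each sum has at most one nonzero term and is $O(u^2)$. The problem is jointly convex and satisfies (H) at $\bar u=0$.

Consider two distinct points of $X(u)$, with increments $\Delta s,\Delta t$, and let $\rho:=\max\{|\Delta s|,|\Delta t|\}$. Suppose that neither $f_1$ nor $f_2$ increases by more than $\rho/4$. Then $\Delta t+|\Delta s|\le\rho/4$, and so
$$\Delta r\le\Delta t+\tfrac12|\Delta s|\le-\rho/4.$$
By the choice of $M_k$, the objective $f_3$ then increases by at least $\rho/4$. Since $f(u,\cdot)$ is Lipschitz for each fixed $u$, every point of $Y(u)$ is properly efficient. Thus $V(u)=Y(u)$ is a two-dimensional Lipschitz surface.

This surface lies within Hausdorff distance $O(u^2)$ of $V(0)$, which is a smoothly embedded convex set. Consequently, $V$ is semi-differentiable at $(0,y)$ for every $y\in V(0)$.

However, at $u=1/k$ and on the strip $0<r<k^{-2}/M_k$, the Jacobian of $(f_3,f_4)$ with respect to $(s,r)$ has absolute value $M_k|\partial_sa_k|$. Therefore
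$$\mathcal H^2(V(1/k))\ge k\int_{-1/4}^{1/4}|\cos k^5s|\,ds\longrightarrow\infty .$$

*Remark 3.* Convexity of the upper images is needed as well. With the same $b_k$, let
$$z(u,s):=\tfrac12\sum_kb_k(u)\sin k^2s,\qquad Y(u):=\{(z+s,\,z-s):0\le s\le1\}.$$
This mapping is Lipschitz. All its points are uniformly efficient, because $|\partial_sz|\le1/2$. Yet the length of $V(1/k)$ tends to a limit greater than $\sqrt2$, which is the length of $V(0)$.

## 7. Problem with monotone constraints

Consider the problem of minimizing $y$ over
$$Y(u):=\{y\in[0,1]^p:\phi_l(u,y)\le0,\ l=1,\dots,m\},$$
where the functions $\phi_l$ are continuously differentiable and convex in $y$. Each constraint may involve only some of the objectives.

**Corollary 13.** *Assume the following conditions:*

(i) *$\phi_l(\bar u,e)<0$ for every $l$;*

(ii) *each partial derivative $\partial\phi_l/\partial y_i$ either vanishes identically or is negative on $\{\bar u\}\times[0,1]^p$.*

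*Then every point of $V(\bar u)$ is uniformly efficient. Near $\bar u$, the quantities $\|\Lambda_0(V(u))\|$ and $\overline N(V(u))$ are bounded, and the functions $\nu_j(V(u))$ are Lipschitz. These functions are d.c. near $\bar u$ if the $\phi_l$ are convex in $(u,y)$.*

*Proof.* By (i) and convexity, there is $C$ with the following property: if $u,u'$ are near $\bar u$ and $y\in Y(u)$, then $(1-s)y+se\in Y(u')$ for $s=C\|u-u'\|$. Hence (H) holds.

Near $\bar u$, the nonzero partial derivatives in (ii) lie in $[-L,-1/L]$ for some $L\ge1$. Let $y\in V(u)$ and fix $i$. Either $y_i=0$, or some active constraint $\phi_l$ depends on $y_i$, since otherwise $y_i$ could be decreased. Set $\lambda^i:=e_i$ in the first case and $\lambda^i:=-\nabla_y\phi_l(u,y)$ in the second.

The point $y$ minimizes each $\langle\lambda^i,\cdot\rangle$ over $Y(u)$, and the entries of $\sum_i\lambda^i$ lie in $[1/L,pL]$. Thus $Y(u)$ is $(pL)^{-2}$-uniform. Theorems 7 and 9 now apply, with $a=2e$. ∎

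We finish with a frontier that branches and changes dimension.

**Example 14.** Let $p=3$ and $|u|<1/2$, and take the constraints
$$y_1+y_2\ge1,\qquad y_1+y_3\ge1,\qquad y_2+y_3\ge1,\qquad y_1+y_2+y_3\ge\tfrac32+u.$$
For $u\le0$, the frontier consists of the three segments joining $e/2$ to the points $e-e_i$. For $u>0$, its center is replaced by an equilateral triangle of side $2\sqrt2\,u$, and each remaining segment has length $\sqrt3(\frac12-u)$.

By (R3), $\nu_1$ is additive over these pieces, and it assigns half the perimeter to a triangle. With $u_+:=\max\{u,0\}$ we obtain
$$\nu_1(V(u))=\frac{3\sqrt3}{2}-3(\sqrt3-\sqrt2)\,u_+,\qquad\nu_2(V(u))=2\sqrt3\,u_+^2 .$$
Both functions are d.c., as Corollary 13 asserts. The first is not differentiable at $0$, so the hypothesis on $h$ in Theorem 11 cannot be omitted.
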